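# Ishikawa Iteration for Asymptotically Strict Pseudocontractions in the Intermediate Sense: A Parameter Region That Is Sharp for Variable Steps

Claude

*Autonomous unpublished manuscript*

We prove weak convergence of the modified Ishikawa process in Hilbert space for continuous asymptotically $\kappa$-strict pseudocontractions in the intermediate sense that have a fixed point. The parameters $(\alpha_n,\beta_n)\in[0,1]\times[0,1)$ may range over any compact part of the region $\beta\le(1-\kappa)/(1+\kappa)$, $\alpha\le(1-\kappa)/(1+\beta)+2\beta/(1+\beta)^2$ that avoids two corners. We assume that the asymptotic errors are summable with weights $\alpha_n$, and that the steps satisfy a divergence condition weaker than $\inf\alpha_n>0$. For this class of step sequences and $0<\kappa<1$, both bounds are best possible, even on compact sets. When $0<\kappa<1$ and $0<\inf\alpha_n\le\sup\alpha_n<1-\kappa^2$, the bound on $\beta$ can be slightly exceeded, although the ordinary Ishikawa process for a strict pseudocontraction may then diverge.

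## 1. Introduction and Preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, the symbol $\rightharpoonup$ stands for weak convergence, and $F(T)$ is the set of fixed points of a mapping $T$. We fix $\kappa\in[0,1)$ and write $\lambda=1-\kappa$.

For $S:C\to C$ and $\gamma,c\ge0$, consider the inequality
$$\|Sx-Sy\|^2\le(1+\gamma)\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2+c,\quad\forall x,y\in C.\tag{1.1}$$
With $\gamma=c=0$, it defines the $\kappa$-strict pseudocontractions of Browder and Petryshyn [1]. Following Sahu, Xu and Yao [2], we call $T:C\to C$ an *asymptotically $\kappa$-strict pseudocontraction in the intermediate sense*, with sequences $\{\gamma_n\}$ and $\{c_n\}$, if each $T^n$ satisfies (1.1) with constants $\gamma_n,c_n$, where $\gamma_n\to0$ and $c_n\to0$.

The case $c_n\equiv0$ was studied by Liu [3] and by Kim and Xu [4]. If also $\kappa=0$, one obtains the asymptotically nonexpansive mappings of Goebel and Kirk [5]. Additive errors, which admit non-Lipschitzian mappings, go back to Bruck, Kuczumow and Reich [6].

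The modified Ishikawa process (see [7–9]) is
$$x_1\in C,\qquad y_n=(1-\beta_n)x_n+\beta_nT^nx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^ny_n.\tag{1.2}$$
For $\beta_n\equiv0$, weak convergence was obtained in [2, 4, 10] for steps $\alpha_n$ in a compact subset of $(0,1-\kappa)$, under summability assumptions on the errors. Qin, Cho and Kim [11] treated (1.2) in the limiting case $\kappa=1$ for uniformly Lipschitzian mappings.

Zhao and He [12, Theorem 2.1] proved that (1.2) converges weakly when $T$ is uniformly continuous, $F(T)\ne\emptyset$, $\sum\gamma_n<\infty$, $\sum\alpha_nc_n<\infty$, and
$$0<a\le\alpha_n\le\beta_n\le b,\qquad 2b+2b^2\Big(\frac{\kappa+\sqrt{2-\kappa}}{1-\kappa}\Big)^2<1.\tag{1.3}$$
For a single strict pseudocontraction, without powers, He and Shi [13, Lemma 6.2] found a better one-step estimate and used it in a hybrid projection method. With the Lipschitz constant $(1+\kappa)/(1-\kappa)$, which is valid for that whole class, their conditions read $0<\beta<(1-\kappa)/(1+\kappa)$ and $0<\alpha\le1-\kappa+\kappa\beta$.

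Our aim is to find how large the parameters in (1.2) may be. Put
$$a_\kappa(\beta)=\frac{1-\kappa}{1+\beta}+\frac{2\beta}{(1+\beta)^2},\qquad b_\kappa=\frac{1-\kappa}{1+\kappa},$$
so that $a_\kappa(0)=1-\kappa$ and $a_\kappa(b_\kappa)=1-\kappa^2$. Let
$$\Omega_\kappa=\{(\alpha,\beta)\in[0,1]\times[0,1):\ \beta\le b_\kappa,\ \alpha\le a_\kappa(\beta)\}\setminus\{(1-\kappa,0),\,(1-\kappa^2,b_\kappa)\}.$$
We call the two deleted points the *corners*. For $0<\beta<b_\kappa$ one has $a_\kappa(\beta)>1-\kappa+\kappa\beta$.

Theorem 2.1 extends the theorem of Zhao and He to compact subsets of $\Omega_\kappa$. It needs neither uniform continuity nor the ordering $\alpha_n\le\beta_n$, and it weakens both the summability assumption and the lower bound on $\alpha_n$. Theorem 2.3 shows that, under these hypotheses, neither $a_\kappa$ nor $b_\kappa$ can be increased. Its counterexamples use steps with $\inf\alpha_n=0$. This feature cannot be avoided altogether: by Theorem 2.5, if $\kappa>0$ and the steps lie in a compact subset of $(0,1-\kappa^2)$, convergence persists a little beyond $b_\kappa$.

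For $S:C\to C$, set
$$\sigma_S(x,y)=2\langle x-y,(I-S)x-(I-S)y\rangle-\lambda\|(I-S)x-(I-S)y\|^2.$$
Then (1.1) is equivalent to
$$\sigma_S(x,y)\ge-\gamma\|x-y\|^2-c.\tag{1.4}$$
The averaged mapping $\widehat S=\kappa I+\lambda S$ of [1] satisfies
$$\|\widehat Sx-\widehat Sy\|^2=\|x-y\|^2-\lambda\sigma_S(x,y).\tag{1.5}$$
Hence (1.1) implies, as in [2], that
$$\|Sx-Sy\|\le L(\|x-y\|+\sqrt c),\tag{1.6}$$
where $L$ depends only on $\kappa$ and an upper bound for $\gamma$.

The proofs use four known lemmas and three that we prove here.

**Lemma 1.1** (see [14]). *Let nonnegative sequences satisfy $r_{n+1}\le(1+s_n)r_n-D_n+t_n$, with $\sum(s_n+t_n)<\infty$. Then $\lim r_n$ exists and, by summation, $\sum D_n<\infty$.*

**Lemma 1.2** (see [15]). *Let $\emptyset\ne F\subset H$. If $\lim\|x_n-p\|$ exists for every $p\in F$ and all weak subsequential limits of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

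**Lemma 1.3** (see [2, Proposition 3.1]). *Let $T:C\to C$ be a continuous asymptotically $\kappa$-strict pseudocontraction in the intermediate sense. If $\{x_n\}\subset C$, $x_n\rightharpoonup x$ and $\limsup_m\limsup_n\|x_n-T^mx_n\|=0$, then $Tx=x$.*

**Lemma 1.4** (von Neumann [16]). *If $J$ is a linear operator on a complex Hilbert space with $\|J\|\le1$, and $f$ is analytic near the closed unit disc, then $\|f(J)\|\le\max_{|\zeta|\le1}|f(\zeta)|$.*

For $\alpha,\beta\in[0,1]$, we describe one step with a mapping $S$ from a point $x$ by
$$\begin{gathered}y=(1-\beta)x+\beta Sx,\qquad x^+=(1-\alpha)x+\alpha Sy,\\ u=x-Sx,\quad v=y-Sy,\quad d=x-Sy=\beta u+v,\quad w=u-v.\end{gathered}\tag{1.7}$$
The next identity combines three instances of the defining inequality with suitable weights, a device familiar from performance estimation [17].

**Lemma 1.5.** *For every $S:C\to C$ and $p\in F(S)$,*
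$$\begin{aligned}\|x-p\|^2-\|x^+-p\|^2=\alpha\Big[&\beta\sigma_S(x,p)+\sigma_S(y,p)+\frac{1-\beta}{1+\beta}\sigma_S(x,y)\\&+(a_\kappa(\beta)-\alpha)\|d\|^2+\frac{(1+\kappa)(b_\kappa-\beta)}{(1+\beta)^2}\|w\|^2\Big].\end{aligned}\tag{1.8}$$

*Proof.* The left side equals $\alpha(2\langle x-p,d\rangle-\alpha\|d\|^2)$. Since $y=x-\beta u$,
$$\begin{aligned}2\langle x-p,d\rangle&=\beta\sigma_S(x,p)+\sigma_S(y,p)+2\beta\langle u,v\rangle+\lambda(\beta\|u\|^2+\|v\|^2),\\ 2\beta\langle u,w\rangle&=\sigma_S(x,y)+\lambda\|w\|^2.\end{aligned}$$
From $u=(d+w)/(1+\beta)$ and $v=(d-\beta w)/(1+\beta)$ we get
$$\beta\|u\|^2+\|v\|^2=\frac{\|d\|^2+\beta\|w\|^2}{1+\beta},\qquad\langle u,v\rangle=\frac{1-\beta}{1+\beta}\langle u,w\rangle+\frac{\|d\|^2-\|w\|^2}{(1+\beta)^2}.$$
Substitute these into the formula for $2\langle x-p,d\rangle$. The coefficient of $\|d\|^2$ becomes $a_\kappa(\beta)$, and that of $\|w\|^2$ becomes $\lambda/(1+\beta)-2\beta/(1+\beta)^2$. This gives (1.8). □

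**Lemma 1.6.** *Let $0<\kappa<1$. There is $\eta_0\in(0,1-b_\kappa)$, depending only on $\kappa$, with the following property. If both $S$ and $S^2$ satisfy (1.1) with constants $\gamma\le\eta_0$ and $c$, and if $b_\kappa\le\beta\le b_\kappa+\eta_0$, then every step (1.7) satisfies*
$$\eta_0\|u\|^2\le\|d\|^2+c.$$

*Proof.* Otherwise, after rescaling, there is a sequence of examples with $\|u\|=1$ along which $\gamma,c,\|d\|\to0$ and $\beta\to b_\kappa$. Along this sequence,
$$\widehat Sx-\widehat Sy=\kappa\beta u+\lambda(d-u)=-\beta u+o(1).$$
Let $z=\beta x+(1-\beta)y$, so that $z-y=\beta^2u$ and $x-z=\beta(1-\beta)u$. By (1.4) and (1.5),
$$\begin{aligned}\|\widehat Sz-\beta\widehat Sx-(1-\beta)\widehat Sy\|^2&=\beta\|\widehat Sz-\widehat Sx\|^2+(1-\beta)\|\widehat Sz-\widehat Sy\|^2-\beta(1-\beta)\|\widehat Sx-\widehat Sy\|^2\\&\le\beta^3(1-\beta)^2+\beta^4(1-\beta)-\beta^3(1-\beta)+o(1)=o(1).\end{aligned}$$
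Since $Sy=x+o(1)$, it follows that $Sz=\beta Sx+(1-\beta)Sy+o(1)=y+o(1)$. Now (1.6) gives $S^2z=x+o(1)$ and $S^2y=Sx+o(1)$. Therefore
$$\langle S^2z-S^2y,z-y\rangle=\beta^2+o(1).$$
By (1.4) for $S^2$, the left side is at most $\|z-y\|^2+o(1)=\beta^4+o(1)$. This contradicts $0<b_\kappa<1$. □

If $S$ is multiplication by $t\in\mathbb C$, a step multiplies $x$ by
$$P(t)=1-\alpha(1-t)(1+\beta t).$$
Such mappings give no counterexample to (1.2) by themselves: $|P(t)|>1$ forces $|t|>1$, and then the powers of $S$ violate (1.6). We replace them by the nonlinear mappings of the next lemma. Call
$$\alpha\beta(1-\beta)\|u\|^2+\alpha(1-\alpha)\|d\|^2$$
the *defect* of the step (1.7).

**Lemma 1.7.** *Let $0<\kappa<1$ and $(\alpha,\beta)\in(0,1)\times[0,1)$, with $\beta>b_\kappa$ or $\alpha>a_\kappa(\beta)$. There are $\delta\in(0,1)$ and $\omega>0$ with the following property. For every $M\in\mathbb N$ there exist a Euclidean space $X$ with closed unit ball $B$, a point $\xi\in B$, and continuous mappings $U_N:B\to B$ $(N\in\mathbb N)$ fixing $0$, such that:*

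(a) *$U_N^j\to0$ uniformly as $j\to\infty$ for fixed $N$, and $U_N^j\to I$ uniformly as $N\to\infty$ for fixed $j$;*

(b) *for all large $N$ and $N\le j<N+M$, we have $\sigma_{U_N^j}(z,z')\ge\delta\|z-z'\|^2$ on $B\times B$;*

(c) *if $\xi^{(N)}\to\xi$ in $B$, then, for all large $N$, the $M$ successive steps from $\xi^{(N)}$ with the mappings $U_N^N,\dots,U_N^{N+M-1}$ have total defect at least $\omega M$.*

*Proof.* Let $\Delta=\{t\in\mathbb C:|\kappa+\lambda t|<1\}$. We first show that $|P|>1$ somewhere on $\partial\Delta$. If $\beta>b_\kappa$, take $t=-1/b_\kappa$. If $\alpha>a_\kappa(\beta)$, apply (1.8) to multiplication by $t\in\partial\Delta$, with $x=1$ and $p=0$. The terms $\sigma_S$ vanish by (1.5), while $d=(1-t)(1+\beta t)$ and $w=\beta(1-t)^2$. So $|P(t)|>1$ when $t\ne1$ is close to $1$.

Since $0\in\Delta$ and $|P(0)|<1$, we can fix $t\in\Delta$ with $|P(t)|=1$. Note that $t\ne0,1$.

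Choose $\ell$ with $e^\ell=t$, and a point $\ell'$ to its left on the same horizontal line with $\operatorname{Re}\ell'<0$. The exponential maps the segment $[\ell',\ell]$ into $\Delta$, and hence also some bounded convex open neighbourhood of it. Let $\varphi$ be a Riemann map of the unit disc onto this neighbourhood with $\varphi(0)=\ell'$, and put $g(\zeta)=\varphi(\varphi^{-1}(\ell)\zeta)$. Then $g$ is analytic near the closed unit disc, $\operatorname{Re}g(0)<0$ and $e^{g(1)}=t$. Moreover, $|\kappa+\lambda e^g|\le q$ on that disc for some $q\in[\kappa,1)$. Set
$$\Gamma=\exp\Big(2\max_{|\zeta|\le1}|g(\zeta)|\Big),\qquad\theta=\frac{1-q}{8\Gamma^3},\qquad R=\Gamma^{1/(2\theta)},\qquad r=\frac1{2R\Gamma(1+|t|)},$$
$$\delta=1-\frac{(1+q)^2}4,\qquad\omega=\frac{r^2|1-t|^2}2\Big(\alpha\beta(1-\beta)+\alpha(1-\alpha)|1+\beta t|^2\Big)>0.$$
None of these constants depends on $M$.

Let $J$ be the nilpotent shift on $X=\mathbb C^m$, and let $G=g(J)$ and $\xi=rm^{-1/2}(1,\dots,1)$. We regard $X$ also as a real Euclidean space. For fixed $i$, $\|J^i\xi-\xi\|\to0$ as $m\to\infty$. Hence $\|f(J)\xi-f(1)\xi\|\to0$ for every $f$ analytic near the closed unit disc.

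Consider $M$ steps from $\xi$ with the linear mapping $e^G$. As $m\to\infty$, the points $x,y$ of each step have norms tending to $r$ and $r|1-\beta+\beta t|$, and each defect tends to $2\omega$. Fix $m$ so large that all these norms are less than $1/(R\Gamma)$ and the total defect exceeds $\omega M$.

Put $W=e^{G/N}$ and
$$U_Nz=\frac{Wz}{\max\{1,R\|z\|\}^{\theta/N}}.$$
We have $\|W\|\le R^{\theta/N}$, and $s\mapsto s/\max\{1,Rs\}^{\theta/N}$ is nondecreasing. So $U_N$ maps $B$ into $B$. For $z\ne0$ we have $U_N^jz=e^{\ell_j(z)}W^jz$, where
$$\ell_0(z)=0,\qquad\ell_{j+1}(z)=\ell_j(z)-\frac\theta N\max\{0,\ \ell_j(z)+\log(R\|W^jz\|)\}.\tag{1.9}$$
Thus $\ell_j\le0$. The spectral radius of $W$ is $e^{\operatorname{Re}g(0)/N}<1$, and $U_N\to I$ uniformly on $B$. This proves (a).

For $j\le2N$ we have $\|W^{\pm j}\|\le\Gamma$. Hence, if $0<\|z'\|\le\|z\|$,
$$\big|\log\|W^jz\|-\log\|W^jz'\|\big|\le\Gamma^2\|z-z'\|/\|z'\|.$$
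The right side of the recursion (1.9) is $1$-Lipschitz in $\ell_j$ and $(\theta/N)$-Lipschitz in the logarithm. So $|\ell_j(z)-\ell_j(z')|\le2\theta\Gamma^2\|z-z'\|/\|z'\|$ for $j\le 2N$, and therefore
$$\|U_N^jz-U_N^jz'-e^{\ell_j(z)}W^j(z-z')\|\le2\theta\Gamma^3\|z-z'\|=\frac{1-q}4\|z-z'\|.$$
By Lemma 1.4 and convexity, $\|\kappa I+\lambda se^G\|\le q$ for all $s\in[0,1]$. For large $N$ and $N\le j<N+M$, we also have $j\le 2N$ and $\|W^j-e^G\|\le(1-q)/4$. Thus $\kappa I+\lambda U_N^j$ is $(1+q)/2$-Lipschitz, the case $z'=0$ following by continuity. Now (1.5) gives (b).

Finally, $U_N^jz=W^jz$ whenever $\|z\|\le1/(R\Gamma)$ and $j\le2N$, and $W^{N+i}\to e^G$ for fixed $i$. By induction on the step, the $M$ steps in (c) converge to the $M$ linear steps considered above. This proves (c). □

## 2. Main Results

In this section, $u_n,v_n,d_n,w_n$ are the vectors (1.7) for the $n$th step of (1.2), and $\sigma_n=\sigma_{T^n}$.

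**Theorem 2.1.** *Let $T:C\to C$ be a continuous asymptotically $\kappa$-strict pseudocontraction in the intermediate sense, with sequences $\{\gamma_n\}$ and $\{c_n\}$, and let $F(T)\ne\emptyset$. Suppose that:*

(i) *$\sum_{n=1}^\infty\alpha_n(\gamma_n+c_n)<\infty$;*

(ii) *the points $(\alpha_n,\beta_n)$ lie in a compact subset of $\Omega_\kappa$;*

(iii) *$\sum_{n=1}^\infty\alpha_n=\infty$, and there is $K>0$ such that*
$$\sum_{n=i}^j\alpha_n\le K\Big(1+\sum_{n=i}^j\min\{\alpha_n,\alpha_{n+1}\}\Big)\quad\text{whenever }i\le j.$$

*Then every sequence generated by (1.2) converges weakly to a fixed point of $T$.*

*Proof.* Fix $L$ so that (1.6) holds for every $T^n$ with $c=c_n$. The argument has four steps.

*Step 1* ($\lim\|x_n-p\|$ exists for each $p\in F(T)$). By (1.6), $\|u_n\|\le(1+L)\|x_n-p\|+L\sqrt{c_n}$. Hence, by (1.4), there is a constant $K_1$ such that $\sigma_n(x_n,p)$, $\sigma_n(y_n,p)$ and $\sigma_n(x_n,y_n)$ are all at least $-e_n$, where
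$$e_n=K_1\gamma_n(1+\|x_n-p\|^2)+c_n.\tag{2.1}$$
By (ii), each of the four terms of
$$D_n=\beta_n(\sigma_n(x_n,p)+e_n)+(\sigma_n(y_n,p)+e_n)+(a_\kappa(\beta_n)-\alpha_n)\|d_n\|^2+\frac{(1+\kappa)(b_\kappa-\beta_n)}{(1+\beta_n)^2}\|w_n\|^2$$
is nonnegative. Lemma 1.5 yields
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\alpha_nD_n+3\alpha_ne_n.$$
By (i) and Lemma 1.1, the limit exists and $\sum\alpha_nD_n<\infty$. In particular, $x_n,y_n,u_n,v_n$ are bounded and $e_n\to0$.

*Step 2* ($\sum_{\{n:\|u_n\|>\varepsilon\}}\alpha_n<\infty$ for each $\varepsilon>0$). If this fails, there is a subsequence along which $\|u_n\|>\varepsilon$, $D_n\to0$ and $(\alpha_n,\beta_n)\to(\alpha,\beta)\in\Omega_\kappa$. We reach a contradiction by showing that $u_n\to0$ along it. Since the corners are excluded, there are three cases.

If $\alpha<a_\kappa(\beta)$ and $\beta<b_\kappa$, then $d_n\to0$ and $w_n\to0$. So $u_n=(d_n+w_n)/(1+\beta_n)\to0$.

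If $\alpha=a_\kappa(\beta)$ and $0<\beta<b_\kappa$, then $w_n$, $\sigma_n(x_n,p)$ and $\sigma_n(y_n,p)$ tend to zero. Since
$$\sigma_n(x_n,p)-\sigma_n(y_n,p)=2\langle x_n-p,w_n\rangle+2\beta_n\langle u_n,v_n\rangle-\lambda(\|u_n\|^2-\|v_n\|^2)=2\beta\|u_n\|^2+o(1),$$
we again get $u_n\to0$.

If $\alpha<a_\kappa(\beta)$ and $\beta=b_\kappa$, then $0<\beta<1$ and $d_n=x_n-T^ny_n\to0$. By (1.6), $T^nx_n-T^{2n}y_n\to0$. Hence
$$y_n-T^ny_n=-\beta u_n+o(1),\qquad y_n-T^{2n}y_n=(1-\beta)u_n+o(1),$$
and therefore
$$(1-\beta)\sigma_n(y_n,p)+\beta\sigma_{2n}(y_n,p)=-\lambda\beta(1-\beta)\|u_n\|^2+o(1).$$
By (1.4), the left side has nonnegative lower limit. Thus $u_n\to0$.

*Step 3* (there are $j=j(n)\ge n$ with $T^jx_n-x_n\to0$ and $T^{j+1}x_n-x_n\to0$). Let $n'\ge n$ be the least index with $\sum_{i=n}^{n'}\alpha_i\ge2K$. By minimality and (iii),
$$\sum_{i=n}^{n'+1}\alpha_i\le2K+2,\qquad\sum_{i=n}^{n'}\min\{\alpha_i,\alpha_{i+1}\}\ge1.\tag{2.2}$$
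Step 2 and the boundedness of $\{u_i\}$ give $\sum_{i=n}^{n'+1}\alpha_i\|u_i\|\to0$. Since
$$\|x_{i+1}-x_i\|=\alpha_i\|d_i\|\le\alpha_i\big((1+L)\|u_i\|+L\sqrt{c_i}\big),$$
we also have $\sum_{i=n}^{n'}\|x_{i+1}-x_i\|\to0$.

Choose $j\in[n,n']$ minimizing $\|u_j\|+\|u_{j+1}\|$. By (2.2),
$$\|u_j\|+\|u_{j+1}\|\le\sum_{i=n}^{n'}\min\{\alpha_i,\alpha_{i+1}\}(\|u_i\|+\|u_{i+1}\|)\to0.$$
Moreover, $x_j-x_n\to0$ and $x_{j+1}-x_n\to0$. The claim follows from (1.6).

*Step 4* (weak convergence). Fix $m\in\mathbb N$. By Step 3 and repeated use of (1.6), $T^{mj}x_n-x_n\to0$ and $T^{m(j+1)}x_n-x_n\to0$. As $T^{m(j+1)}=T^mT^{mj}$,
$$\|x_n-T^mx_n\|\le\|x_n-T^{m(j+1)}x_n\|+L\big(\|T^{mj}x_n-x_n\|+\sqrt{c_m}\big).$$
So $\limsup_n\|x_n-T^mx_n\|\le L\sqrt{c_m}$, which tends to zero as $m\to\infty$. By Lemma 1.3, every weak subsequential limit of $\{x_n\}$ is a fixed point. Step 1 and Lemma 1.2 finish the proof. □

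**Remark 2.2.** Theorem 2.1 contains [12, Theorem 2.1]. Indeed, $\kappa+\sqrt{2-\kappa}\ge\sqrt2$, so (1.3) forces $b<(1-\kappa)/2$, and then $[0,b]^2\subset\Omega_\kappa$. Condition (iii) holds with $K=1/a$. For $\kappa=1/2$, condition (1.3) requires $\alpha_n\le\beta_n<0.168$. In $\Omega_{1/2}$, the parameter $\beta$ runs up to $1/3$, and the bound on $\alpha$ rises from $1/2$ to $3/4$.

Condition (iii) also holds for every nonincreasing sequence in $[0,1]$ with divergent sum. It holds as well when $\alpha_n$ equals a positive constant on infinitely many pairs $\{n_k,n_k+1\}$ and vanishes elsewhere. With sufficiently sparse pairs, (i) is satisfied however slowly $\gamma_n$ and $c_n$ tend to zero. The idea of using sparse exponents with recurring consecutive pairs comes from [6].

We now turn to the parameters that violate one of the two bounds.

**Theorem 2.3.** *Let $0<\kappa<1$ and $(\alpha,\beta)\in(0,1)\times[0,1)$, with $\beta>b_\kappa$ or $\alpha>a_\kappa(\beta)$. Then there exist a compact convex set $C\subset\ell^2$, a uniformly continuous asymptotically $\kappa$-strict pseudocontraction in the intermediate sense $T:C\to C$ with $\gamma_n\equiv0$ and $F(T)\ne\emptyset$, steps $\alpha_n\in(0,\alpha]$ satisfying* (i) *and* (iii)*, and a point $x_1\in C$, such that the process (1.2) with $\beta_n\equiv\beta$ does not converge weakly.*

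*Proof.* We couple small copies of the mappings of Lemma 1.7 to one real coordinate, which their defects will push alternately up and down. Take $\delta,\omega$ from that lemma and put $\varepsilon_k=2^{-k-6}\delta$. All constants in $O(\cdot)$ depend only on $\kappa,\alpha,\beta$ and the fixed numbers $\delta,\omega$.

*Step 1* (the blocks and the steps). Start with $\rho_0=M_0=1$ and $N_0=0$. At stage $k\ge1$, choose $\rho_k>0$ with $\rho_k\le\rho_{k-1}/2$ and $M_{k-1}\rho_k\le2^{-k}$. Set
$$M_k=\Big\lceil\frac k{\varepsilon_k\rho_k^2}\Big\rceil,\qquad\tau_k=\frac{2^{-k}}{M_k}.$$
Apply Lemma 1.7 with $M=M_k$ and dilate by $\rho_k$. This gives a space $X_k$, its ball $B_k$ of radius $\rho_k$, and a point $\xi_k\in B_k$. For an integer $N_k>\max\{2^k,N_{k-1}+M_{k-1}\}$, still to be chosen, define
$$V_kz=\rho_kU_{N_k}(z/\rho_k),\qquad I_k=\{N_k,\dots,N_k+M_k-1\}.$$
Put $\alpha_n=\alpha$ for $n\in I_k$, and $\alpha_n=\alpha/N_k^2$ on the gap $N_{k-1}+M_{k-1}\le n<N_k$.

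Run (1.2) for $V_k$ from $\xi_k$. The steps before this gap involve a fixed finite set of powers, which tend to the identity as $N_k\to\infty$. The steps in the gap move the point by at most $2\rho_k/N_k$ in total. So the point reached at time $N_k$ tends to $\xi_k$ as $N_k\to\infty$. By Lemma 1.7, we can therefore fix $N_k$ so large that:

(A) the steps $n\in I_k$ of this process have total defect at least $\omega M_k\rho_k^2\ge\omega k/\varepsilon_k$;

(B) $\sigma_{V_k^j}(z,z')\ge\delta\|z-z'\|^2$ for $j\in I_k$ and $z,z'\in B_k$;

(C) $\sum_{i<k}\sup_{z\in B_i}\|V_i^jz\|\le\tau_k$ for $j\in I_k$.

The steps in all the gaps sum to at most $1$, and each $I_k$ has at least two elements. Hence (iii) holds with $K=2$.

Since $\sum_{i>k}\rho_i\le2\rho_{k+1}\le\tau_k$, property (C) gives
$$\sum_{i\ne k}\sup_{z\in B_i}\|V_i^jz\|\le2\tau_k,\quad\forall j\in I_k.\tag{2.3}$$
Put $\mu_k=\varepsilon_k^2\rho_k^2+\tau_k$. Then
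$$\sum_kM_k\mu_k\le\sum_k(2k\varepsilon_k+2^{-k})<\infty.\tag{2.4}$$

*Step 2* (the mapping). Let $H=\mathbb R\oplus X_1\oplus X_2\oplus\cdots$, which is isometric to $\ell^2$. The set $C=[-2,2]\times\prod_kB_k$ is compact and convex. For $x=(s,z)\in C$ with $z=(z_k)$, define $Vz=(V_kz_k)$ and
$$E(z)=\sum_k(-1)^k\varepsilon_k\|z_k\|^2,\qquad A(z)=\frac{32}\delta\sum_k\varepsilon_k^2\|z_k\|^2,\qquad h(x)=(1-A(z))s+E(z).$$
On $C$ we have $|E|\le1/4$, $0\le A\le1/4$ and $\|\nabla_{z_k}h\|\le4\varepsilon_k\|z_k\|$. Thus
$$(\partial_sh)^2+\frac2\delta\|\nabla_zh\|^2\le(1-A)^2+A\le1.$$
Integrating along segments and using the Cauchy–Schwarz inequality, we obtain
$$|h(x)-h(x')|^2\le|s-s'|^2+\frac\delta2\|z-z'\|^2,\quad\forall x,x'\in C.\tag{2.5}$$

Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$, and define
$$Tx=\Big(\frac{\pi h(x)-E(Vz)}{1-A(Vz)},\ Vz\Big).$$
The first coordinate has modulus at most $5/3$, so $T$ maps $C$ into $C$. It is continuous, hence uniformly continuous, and $T0=0$. Since $h(Tx)=\pi h(x)$, for every $j\ge1$ we have
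$$h(T^jx)=\pi h(x),\qquad T^jx=\Big(\frac{\pi h(x)-E(V^jz)}{1-A(V^jz)},\ V^jz\Big).\tag{2.6}$$
By Lemma 1.7(a) and $\sum\rho_k^2<\infty$, $V^j\to0$ uniformly. So $T^j$ converges uniformly to $Qx=(\pi h(x),0)$, which is nonexpansive by (2.5).

Let $c_j$ be the least nonnegative constant for which $T^j$ satisfies (1.1) with $\gamma=0$. Since $C$ is bounded, each $c_j$ is finite and $c_j\to0$. Thus $T$ belongs to the required class.

*Step 3* ($\sum\alpha_nc_n<\infty$). Let $j\in I_k$. By (2.3) and (2.6), the first coordinate of $T^jx$ is
$$\pi h(x)-(-1)^k\varepsilon_k\|V_k^jz_k\|^2+O(\mu_k).$$
By (B) and (1.5), $V_k^j$ is $(2/\lambda)$-Lipschitz. So the squared difference of the first coordinates of $T^jx$ and $T^jx'$ is at most
$$|h(x)-h(x')|^2+O(\varepsilon_k\rho_k\|z_k-z_k'\|)+O(\mu_k).$$
By (2.5) and Young's inequality, this is at most
$$|s-s'|^2+\frac\delta2\|z-z'\|^2+\frac\delta2\|z_k-z_k'\|^2+O(\mu_k).$$
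For the components in $X_k$, property (B) reads
$$\|V_k^jz_k-V_k^jz_k'\|^2\le(1-\delta)\|z_k-z_k'\|^2+\kappa\|(I-V_k^j)z_k-(I-V_k^j)z_k'\|^2.$$
The remaining components contribute $O(\mu_k)$ by (2.3). Adding these estimates gives
$$\|T^jx-T^jx'\|^2\le\|x-x'\|^2+\kappa\|(I-T^j)x-(I-T^j)x'\|^2+O(\mu_k).$$
Hence $c_j=O(\mu_k)$ for $j\in I_k$. Condition (i) follows from (2.4), because $\{c_j\}$ is bounded and the steps in the gaps are summable.

*Step 4* (divergence). Let $x_1=(0,\xi_1,\xi_2,\dots)$. The component of $x_n$ in $X_k$ then follows the process considered in Step 1.

Suppose that $x_n\rightharpoonup x^*$. By compactness, $x_n\to x^*$. For $n\in\bigcup_kI_k$ we have $T^ny_n-x_n=(x_{n+1}-x_n)/\alpha\to0$. Since $T^n\to Q$ uniformly, $x^*=(s^*,0)$ with $|s^*|\le1$. Thus $Qx^*=x^*$ and $y_n\to x^*$, so both $h(x_n)$ and $h(y_n)$ tend to $s^*$.

Assume first that $s^*>-1$. By (2.6), for all large $n$,
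$$h(T^nx_n)\le h(x_n),\qquad h(T^ny_n)\le h(y_n).\tag{2.7}$$
Regard $E$ and $A$ as quadratic forms on $H$ that ignore the first coordinate, and put $f(x)=s+E(x)$. Then $|f-h|\le2A$ on $C$, and
$$f((1-\vartheta)x+\vartheta x')=(1-\vartheta)f(x)+\vartheta f(x')-\vartheta(1-\vartheta)E(x-x'),\quad 0\le\vartheta\le1.$$
Applying this to $y_n$ and to $x_{n+1}$, and using (2.7), we obtain for large $k$ and $n\in I_k$ that
$$\begin{aligned}f(x_{n+1})-f(x_n)\le{}&-\alpha\beta(1-\beta)E(u_n)-\alpha(1-\alpha)E(d_n)\\&+O\big(A(x_n)+A(T^nx_n)+A(y_n)+A(T^ny_n)\big).\end{aligned}\tag{2.8}$$

For this $k$, let $r_n\le1$ be the norm of the component of $x_n$ in $\bigoplus_{i\ne k}X_i$. By (2.3), $r_{n+1}\le(1-\alpha)r_n+2\tau_k$ for $n\in I_k$, so $\sum_{n\in I_k}r_n=O(1)$. The corresponding components of $T^nx_n$, $y_n$, $T^ny_n$, $u_n$ and $d_n$ have norm at most $r_n+2\tau_k$. Therefore the right side of (2.8) equals
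$$-(-1)^k\varepsilon_k\Phi_n+O(\mu_k+r_n),$$
where $\Phi_n$ is the defect of the $n$th step in $X_k$. Summing over $I_k$ for large even $k$, and using (A) and (2.4), we get
$$f(x_{N_k+M_k})-f(x_{N_k})\le-\omega k+O(1).$$
This is impossible, since $f$ is bounded on $C$.

If $s^*=-1$, then $h(x_n)$ and $h(y_n)$ are eventually less than $1$, so (2.7) and (2.8) hold with the inequalities reversed. Large odd $k$ then give $f(x_{N_k+M_k})-f(x_{N_k})\ge\omega k-O(1)$, which is again impossible. □

**Corollary 2.4.** *Let $0<\kappa<1$, and let $(\alpha,\beta)\in(0,1)\times[0,1)$ be different from the two corners. The following are equivalent.*

(a) *For every $H$, $C$ and $T$ as in Theorem 2.1, every $x_1\in C$, and all steps $\alpha_n\in(0,\alpha]$ satisfying* (i) *and* (iii)*, the process (1.2) with $\beta_n\equiv\beta$ converges weakly.*

(b) *$\beta\le b_\kappa$ and $\alpha\le a_\kappa(\beta)$.*

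*Proof.* If (b) holds, then $[0,\alpha]\times\{\beta\}$ is a compact subset of $\Omega_\kappa$, and Theorem 2.1 applies. If (b) fails, Theorem 2.3 applies. □

When $\inf\alpha_n>0$, condition (i) also makes the errors of $T^{2n}$ summable. Our last theorem uses this to pass the bound $b_\kappa$.

**Theorem 2.5.** *Let $0<\kappa<1$ and $0<\bar\alpha<1-\kappa^2$. There is $\eta>0$, depending only on $\kappa$ and $\bar\alpha$, with the following property. Let $T:C\to C$ be a continuous asymptotically $\kappa$-strict pseudocontraction in the intermediate sense with $F(T)\ne\emptyset$ and $\sum(\gamma_n+c_n)<\infty$. If*
$$0<a\le\alpha_n\le\bar\alpha,\qquad b_\kappa\le\beta_n\le b_\kappa+\eta,\quad\forall n\ge1,$$
*then every sequence generated by (1.2) converges weakly to a fixed point of $T$.*

*Proof.* Take $\eta_0$ from Lemma 1.6. Since $a_\kappa(b_\kappa)>\bar\alpha$, there are $\eta\in(0,\eta_0]$ and $\nu>0$ such that
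$$a_\kappa(\beta)-\bar\alpha-20\eta/\eta_0\ge\nu,\quad\forall\beta\in[b_\kappa,b_\kappa+\eta].$$
Put $c_n'=c_n+c_{2n}$. For large $n$, Lemma 1.6 applies to $S=T^n$. Since $w_n=(1+\beta_n)u_n-d_n$, it gives
$$\|u_n\|^2\le\frac{\|d_n\|^2+c_n'}{\eta_0},\qquad\|w_n\|^2\le8\|u_n\|^2+2\|d_n\|^2\le\frac{10}{\eta_0}(\|d_n\|^2+c_n').\tag{2.9}$$
The coefficient of $\|w_n\|^2$ inside the bracket of (1.8) is at least $-2\eta$. Hence, for $p\in F(T)$, with $e_n$ as in (2.1) and $n$ large,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a\nu\|d_n\|^2+3e_n+20c_n'.$$
By Lemma 1.1, $\lim\|x_n-p\|$ exists and $d_n\to0$. By (2.9), $u_n\to0$. So the conclusions of Steps 1 and 2 in the proof of Theorem 2.1 hold, and (iii) holds with $K=1/a$. Steps 3 and 4 of that proof now apply unchanged. □

**Remark 2.6.** Theorem 2.5 has no analogue for the ordinary Ishikawa process. The mapping $Sx=-x/b_\kappa$ is a $\kappa$-strict pseudocontraction of $\mathbb R$. For every $\alpha>0$ and $\beta>b_\kappa$, each step with $S$ multiplies $x$ by $P(-1/b_\kappa)>1$.

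The sharpness in Corollary 2.4 refers to the step sequences allowed by (i) and (iii). We have not determined the exact range for constant steps $\alpha_n\equiv\alpha$. By Theorem 2.5, that range contains points outside the closure of $\Omega_\kappa$ when $\kappa>0$. The two corners in Corollary 2.4 also remain undecided.
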